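# Multiple Benefit Thresholds with Degree-Proportional Costs: A Constant-Factor Bicriteria Approximation for Weighted Cascade on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Multiple Benefit Thresholds (MBT) problem asks for cheapest seed sets whose expected benefits reach given thresholds $T_1\le\dots\le T_k$. Known algorithms reach a $1-\epsilon$ fraction of a threshold with a cost ratio that grows like $\ln(1/\epsilon)$. They are often tested under the weighted cascade model, with seed costs proportional to degree. We show that on undirected networks this setting removes the logarithm. For arbitrary nonnegative benefits, our randomized algorithm reaches $(1-\epsilon)T_i$ at no more than 5 times the optimal cost, for every $i$ and every $\epsilon\in(0,1)$. Its running time is polynomial in the input size, $1/\epsilon$, and the ratio of the total benefit to $T_1$. If the network may be directed, or if degree costs are replaced by unit costs, then a ratio of $\ln(1/\epsilon)-O(\ln\ln(1/\epsilon))$ is NP-hard. The algorithm solves a convex program over independent random seeds. Its analysis extends to all Independent Cascade networks with probabilities below one, where the ratio depends on only two one-hop parameters.

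**Keywords:** social network; seed selection; weighted cascade; convex relaxation; approximation algorithm

**MSC:** 68W25; 68Q17; 90C27

## 1. Introduction

A company that advertises through a social network pays some users, called seeds, and earns a benefit from every user reached by the resulting cascade. Before choosing the scale of a campaign, it may want to know the price of several benefit levels. Pham, Nguyen, Co, and Snášel [1] formulated this task as the Multiple Benefit Thresholds (MBT) problem. For their greedy algorithm ESSM, they state a benefit of at least $\frac{1-\epsilon}{1+\epsilon}T_i-\epsilon$ and a cost ratio of $1+\ln\frac{(1-\epsilon)T_i}{\epsilon}$. Some logarithmic loss is unavoidable in general, because the problem contains Set Cover.

The experiments in [1], however, use special instances. A user $v$ is influenced by each in-neighbor with probability $1/|N_{in}(v)|$, which is the weighted cascade model. The cost of a user is proportional to its out-degree. Four of the six test networks are undirected. This leads to a question that, to our knowledge, has not been studied: *is the logarithmic loss still necessary in the setting where the algorithm is tested?*

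For instance, consider a seed $u$ of degree $d(u)$ in an undirected network. It activates a neighbor $v$ with probability $1/d(v)$, and seeding $v$ directly would cost $d(v)$. Hence the expected price of the users that $u$ activates in one step is exactly the price of $u$. The influence of an optimal seed set can therefore be imitated, at a similar price, by independent random seeds. For such seeds, the expected benefit is concave in suitable coordinates.

There are two obstacles to this idea. Random seeds at the neighbors do not recover the benefit of the optimal seeds themselves. Moreover, a neighbor may be a hub that costs far more than the whole optimal solution, so that no good seed set can contain it. We overcome both with a single inequality (Lemma 3).

Our contributions are as follows:

- For weighted cascade on undirected networks with degree costs, we obtain benefit $(1-\epsilon)T_i$ with cost ratio 5 (Theorem 2). The algorithm is randomized, and its running time is polynomial in the input size and $\Gamma/(\epsilon T_1)$, where $\Gamma$ is the total benefit. If all benefits are at least one, it can meet the thresholds exactly, at four times the optimal cost plus twice the maximum degree.
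- For every Independent Cascade network with probabilities below one, the same algorithm reaches $(1-\epsilon)T_i$ with cost ratio $3+\rho+\sigma$ (Theorem 1). Here $\rho$ compares the price of a user's one-step influence with the price of the user, and $\sigma$ measures the total influence entering a user.
- A ratio of $\ln(1/\epsilon)-O(\ln\ln(1/\epsilon))$ is NP-hard under weighted cascade if either undirectedness or degree pricing is dropped. The linear dependence on $\rho+\sigma$ is optimal up to a constant factor (Theorem 3). The ratio 5 cannot be brought arbitrarily close to one (Theorem 4). For randomized algorithms, these limits assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Organization.** Section 2 reviews earlier work. Section 3 presents the model, the algorithm, and its analysis. Section 4 proves the hardness results, and Section 5 concludes.

## 2. Related Works

**Propagation models and Influence Maximization.** Kempe et al. [2] studied Influence Maximization under the Independent Cascade (IC) model and its weighted cascade special case. Borgs et al. [3] introduced reverse sampling, and Nguyen et al. [4] extended it to costs and benefits. Recent algorithms attain the ratio $1-1/e-\epsilon$ in nearly linear time for any number of seeds [5,6]. On undirected networks with symmetric probabilities, Khanna and Lucier [7] showed that greedy beats $1-1/e$ by a small constant. Schoenebeck and Tao [8] proved APX-hardness on undirected networks and bounded the weighted cascade spread in terms of the edge cut of the seed set. These results do not show that a constant multiple of the optimal cost buys an arbitrarily large fraction of the optimal benefit.

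**Influence Threshold.** Goyal et al. [9] proved that greedy reaches $(1-\epsilon)T$ with cost ratio $1+\ln(1/\epsilon)$. Later work improved scalability [10,11], allowed inexact evaluation [12], and treated several thresholds [1]. All these cost ratios are unbounded as the permitted shortfall tends to zero. We know of no better bound for weighted cascade with degree costs.

**Techniques.** Dughmi et al. [13] showed that choosing items independently with probabilities $1-e^{-z_v}$ makes a coverage function concave in $z$. The standard comparison of this concave function with an integral optimum loses a factor $1-1/e$, or $1-e^{-\alpha}$ with $\alpha$ times the budget. Our main new step is a comparison with no loss in benefit. Like the analysis of non-oblivious local search [14], it uses first-order optimality for an auxiliary objective. We also use the hazard weights of Lemonnier et al. [15] and the pipage rounding of Ageev and Sviridenko [16].

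## 3. Methodology

Table 1 lists the main notation. For a vector $z$ and a set $S$, we write $z(S)=\sum_{v\in S}z_v$. Vectors indexed by a subset of the nodes are extended by zeros.

**Table 1.** Table of symbols.

| Notation | Description |
|---|---|
| $n$, $d(v)$ | Number of nodes; degree of $v$ in an undirected network |
| $b(v)$, $c(v)$, $c_{\max}$ | Benefit of $v$; cost of $v$; largest node cost |
| $\Gamma$ | Total benefit $\sum_v b(v)$ |
| $\mathbb B(S)$, $\hat{\mathbb B}(S)$ | Expected benefit of $S$ and its sample estimate |
| $S_i^*$ | A cheapest set with $\mathbb B(S_i^*)\ge T_i$ |
| $h(u,v)$ | Hazard of the arc $(u,v)$ |
| $\rho,\sigma,\omega,\beta$ | Parameters defined in (1) and (2) |
| $F(z)$, $\pi(z)$ | Expected benefit and payment probabilities of Poisson seeding |

### 3.1. Independent Cascade Model

A network is a directed graph $G=(V,E)$ with probabilities $p(u,v)\in(0,1]$, benefits $b(v)\ge0$, and costs $c(v)>0$. Each arc $(u,v)$ is *live* independently with probability $p(u,v)$. A node is *active* if it can be reached from the seed set $S$ along live arcs. The expected total benefit of the active nodes is $\mathbb B(S)$.

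In the *weighted cascade* model, $p(u,v)=1/|N_{in}(v)|$. An undirected edge stands for two opposite arcs, so that $p(u,v)=1/d(v)$. *Degree costs* are $c(v)=|N_{out}(v)|$. The normalizing factor used in [1] does not affect cost ratios. Undirected networks are assumed to have no isolated nodes.

Weighted cascade gives probability one to an arc entering a node of degree one, and we allow for such arcs as follows. A node $v$ is *pendant*, with *anchor* $u$, if $(u,v)$ is its only incoming arc, $p(u,v)=1$, and $v$ has no out-neighbor other than $u$. A network is *admissible* if every arc of probability one ends in a pendant node and no anchor is pendant. In particular, every network whose probabilities are all below one is admissible.

In an admissible network, the *hazard* of an arc into a non-pendant node is $h(u,v)=-\ln(1-p(u,v))$. We put $h(u,v)=0$ for all other pairs. Define

$$
\rho=\max_{u}\frac1{c(u)}\sum_{v}h(u,v)c(v),\qquad \sigma=\max_v\sum_u h(u,v). \tag{1}
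$$

Thus a non-pendant node has no live incoming arc with probability at least $e^{-\sigma}$. Fix numbers $\omega$ and $\beta$ with

$$
\omega\ge\max\{0,\sigma-1\},\qquad \omega e^{1+\omega}\ge e^{\sigma}-1,\qquad \beta=2+\rho+\omega. \tag{2}
$$

The choice $\omega=\sigma$ is always allowed, since $e^\sigma-1\le\sigma e^\sigma$.

### 3.2. Problem Definition

**Definition 1** (MBT [1])**.** *Given a network and thresholds $0<T_1\le\dots\le T_k\le\Gamma$, find for each $i$ a cheapest set $S_i^*$ with $\mathbb B(S_i^*)\ge T_i$. A set $S_i$ is a $(1-\epsilon,\alpha)$-solution for $T_i$ if $\mathbb B(S_i)\ge(1-\epsilon)T_i$ and $c(S_i)\le\alpha\,c(S_i^*)$.*

We seek a ratio $\alpha$ that does not depend on $\epsilon$. In running times, elementary operations on real numbers count as single steps.

### 3.3. Proposed Algorithm

Our algorithm, Poisson Relaxation for Multiple Seed sets (PRMS), solves a convex program for each threshold and rounds the solution. All programs use the same samples.

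#### 3.3.1. Benefit Sampling and Poisson Seeding

**Definition 2** (Benefit Sample [4])**.** *Choose a root $r$ with probability $b(r)/\Gamma$, and draw the live arcs. The benefit sample $R$ is the set of nodes that reach $r$ along live arcs, including $r$.*

**Lemma 1** ([4])**.** *For every $S\subseteq V$, we have $\mathbb B(S)=\Gamma\Pr[R\cap S\ne\emptyset]$.*

For a vector $z\ge0$, let $Z$ contain each node $v$ independently with probability $1-e^{-z_v}$. By Lemma 1,

$$
F(z):=\mathbb E\,\mathbb B(Z)=\Gamma\,\mathbb E\big[1-e^{-z(R)}\big]. \tag{3}
$$

Hence $F$ is concave, and

$$
\partial_vF(z)=\Gamma\,\mathbb E\big[\mathbf 1_{v\in R}\,e^{-z(R)}\big]=\mathbb E\big[\mathbb B(Z\cup\{v\})-\mathbb B(Z)\big]. \tag{4}
$$

Given a collection $\mathcal R$ of samples, we define $\hat{\mathbb B}$ and $\hat F$ by drawing $R$ uniformly from $\mathcal R$. Equations (3) and (4) also hold for these estimates.

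Every sample that contains a pendant node contains its anchor. A pendant seed whose anchor is seeded can therefore be discarded without changing $\mathbb B$ or $\hat{\mathbb B}$. After this is done to $Z$, we pay for node $v$ with probability

$$
\pi_v=\pi_v(z)=\begin{cases}e^{-z_u}(1-e^{-z_v}),& v\text{ is pendant with anchor }u,\\ 1-e^{-z_v},&\text{otherwise.}\end{cases}
$$

Note that $0\le\pi_v\le\min\{1,z_v\}$. Also, $\pi_u+\pi_v\le1$ when $u$ is the anchor of $v$.

The algorithm minimizes the linear cost $\langle c,z\rangle$, which may greatly exceed the optimal seed cost. We will show that the expected payment $\langle c,\pi(z)\rangle$ at the minimizer is nevertheless small.

#### 3.3.2. A Comparison Inequality

We begin with an elementary estimate.

**Lemma 2.** *Let $j\ge1$ be an integer, and let $Y\ge0$ be a random variable with $\Pr[Y=0]\ge e^{-j\sigma}$. Then*
$$
\mathbb E\big[e^{-Y}\big(1+Y-j(1+\omega)\big)\big]\le0 .
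$$

**Proof.** Put $w=j(1+\omega)-1\ge0$. The function $e^{-y}(y-w)$ equals $-w$ at zero and never exceeds $e^{-1-w}$. The expectation is therefore at most
$$
-we^{-j\sigma}+(1-e^{-j\sigma})e^{-1-w}.
$$
This is nonpositive if $we^{1+w}\ge e^{j\sigma}-1$. For $j=1$, that condition is part of (2). For $j\ge2$, it follows from $w\ge1$ and $1+w\ge j\sigma$. □

The next lemma is the core of the analysis. Whenever $F(z)$ is below the benefit of a set $O$, it supplies a direction in which $F$ increases. That direction removes the expected payment and adds a cost of at most $\beta c(O)$.

**Lemma 3.** *In an admissible network, let $O$ be a nonempty set of nodes, and let $X=\{v:c(v)\le c(O)\}$. There is a vector $a\in[0,2\beta]^X$ with $\langle c,a\rangle\le\beta c(O)$ such that, for every $z\in\mathbb R_{\ge0}^X$,*
$$
\mathbb B(O)-F(z)\le\big\langle\nabla F(z),\,a-\pi(z)\big\rangle. \tag{5}
$$

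**Proof.** Write $h(O,v)=\sum_{u\in O}h(u,v)$ and $h_0=\sum_{v\notin X}h(O,v)$. Note that $O\subseteq X$, and define
$$
a_v=h(O,v)+(2+\omega+h_0)\mathbf 1_{v\in O}\qquad(v\in X).
$$
Every node outside $X$ costs more than $c(O)$, so
$$
\sum_{v\in X}h(O,v)c(v)+h_0\,c(O)\le\sum_{v\in V}h(O,v)c(v)\le\rho\,c(O).
$$
This gives $\langle c,a\rangle\le\beta c(O)$ and $h_0\le\rho$. It follows that $a_v\le\sigma+\beta\le2\beta$.

By Lemma 1, (3), and (4), inequality (5) is equivalent to
$$
\mathbb E\big[e^{-z(R)}\big(1+\pi(R)-a(R)\big)\big]\le\Pr[R\cap O=\emptyset]. \tag{6}
$$
We prove (6) for each fixed root $r$. Let $R_0$ consist of $r$ and, if $r$ is pendant, its anchor. Then $R_0\subseteq R$ always holds, and $\pi(R_0)\le1$.

*Case 1: $R_0$ meets $O$.* Here $a(R)\ge2+\omega$. Put $Y=z(R\setminus R_0)$. If the non-pendant member of $R_0$ has no live incoming arc, then $R=R_0$. Hence $\Pr[Y=0]\ge e^{-\sigma}$. Since $\pi(R)\le1+Y$, the left side of (6) is at most
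$$
e^{-z(R_0)}\,\mathbb E\big[e^{-Y}(Y-\omega)\big].
$$
This is nonpositive by Lemma 2 with $j=1$.

*Case 2: $R_0$ is disjoint from $O$.* We reveal the live arcs in three stages.

First, reveal the arcs with both ends outside $O$. They determine the set $Q$ of nodes that reach $r$ by a live path avoiding $O$. Condition on this stage, and put
$$
x=z(Q),\qquad H=\sum_{v\in Q}h(O,v).
$$

Second, reveal the arcs from $O$ into $Q$. Let $J$ be the set of nodes of $O$ with a live arc into $Q$. The anchor of every pendant node in $Q$ also lies in $Q$. Indeed, if the pendant node is $r$, this follows from the case assumption. Otherwise, its path to $r$ passes through its anchor. Thus all arcs from $O$ into $Q$ end in non-pendant nodes, and
$$
\Pr[R\cap O=\emptyset]=\Pr[J=\emptyset]=e^{-H}.
$$
If $J=\emptyset$, then $R=Q$, and the integrand in (6) is at most $e^{-x}(1+x)$.

Third, condition on an outcome of the second stage with $|J|=j\ge1$, and reveal the remaining arcs. Put $Y=z(R\setminus(Q\cup J))$. The arcs entering $J$ were not examined in the first two stages. So, with probability at least $e^{-j\sigma}$, no non-pendant member of $J$ has a live incoming arc. A pendant member of $J$ has its anchor in $Q$, because the anchor is its only out-neighbor. On this event, therefore, $R=Q\cup J$ and $Y=0$. Hence Lemma 2 applies to $Y$.

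We have $\pi(R)\le x+j+Y$ and
$$
a(R)\ge a(Q)+a(J)\ge(H-h_0)+j(2+\omega+h_0)\ge H+j(2+\omega).
$$
The integrand in (6) is therefore at most
$$
e^{-x-z(J)}e^{-Y}\Big[(x-H)+\big(1+Y-j(1+\omega)\big)\Big].
$$
By Lemma 2, its conditional expectation is at most $e^{-x}(x-H)^+$, where $t^+=\max\{t,0\}$.

After averaging over the second stage, it remains to show that
$$
e^{-x}\Big[e^{-H}(1+x)+(1-e^{-H})(x-H)^+\Big]\le e^{-H}.
$$
If $x\le H$, this follows from $1+x\le e^x$. If $x>H$, the bracket equals
$$
e^{-H}(1+H)+x-H\le1+x-H\le e^{x-H}.
$$
This proves (6). □

#### 3.3.3. PRMS Algorithm

For $\epsilon\in(0,1)$, set
$$
\xi=\frac{\epsilon T_1}{4},\qquad A=2\beta n,\qquad \eta=\frac{\xi}{3A},\qquad \zeta=\frac{\xi^2}{4\Gamma A^2}.
$$
We call $z\in\mathbb R_{\ge0}^X$ *efficient for $\tau$* if
$$
\hat F(z)\ge\tau,\quad\text{and}\quad \hat F(z')\le\tau+\zeta\ \text{ for all }z'\in\mathbb R_{\ge0}^X\text{ with }\langle c,z'\rangle\le\langle c,z\rangle. \tag{7}
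$$
This is a finite-accuracy form of minimizing $\langle c,z\rangle$ subject to $\hat F(z)\ge\tau$.

> **Algorithm 1:** PRMS algorithm.
>
> **Input:** An admissible network, thresholds $T_1,\dots,T_k$, and $\epsilon,\delta\in(0,1)$
>
> **Output:** $S_1,\dots,S_k$
>
> 1. Draw a collection $\mathcal R$ of $\big\lceil\frac{\Gamma^2}{2\eta^2}\ln\frac{2^{n+1}}{\delta}\big\rceil$ independent benefit samples.
> 2. For each $i$ and each node cost $\theta$, let $X=\{v:c(v)\le\theta\}$. If $\hat{\mathbb B}(X)\ge T_i-2\xi$, then:
>    - (a) compute $z\in\mathbb R_{\ge0}^X$ that is efficient for $T_i-3\xi$ (Lemma 4);
>    - (b) round $z$ to a set (Lemma 5), and record it as a candidate for $T_i$.
> 3. For each $i$, return the cheapest candidate as $S_i$.

The choice $X=V$ always gives a candidate, since $\hat{\mathbb B}(V)=\Gamma$. The other choices exclude nodes that might cost more than the optimum. We first justify the two subroutines.

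**Lemma 4.** *Step 2(a) can be carried out in time polynomial in the input size, $|\mathcal R|$, and $\ln(\Gamma/\zeta)$.*

**Proof.** Put $\tau=T_i-3\xi>0$ and
$$
\Phi(M)=\max\{\hat F(z):z\in\mathbb R_{\ge0}^X,\ \langle c,z\rangle\le M\}.
$$
This is the maximum of an explicit concave function over a simplex. The ellipsoid method finds a feasible point whose value is within $\zeta/2$ of it [17]. The partial derivatives of $\hat F$ lie in $[0,\Gamma]$, so $\Phi$ is Lipschitz with constant $\Gamma/c_{\min}$, where $c_{\min}$ is the smallest node cost.

We maintain budgets $M^-<M^+$ and a vector $z$ such that
$$
\Phi(M^-)\le\tau+\zeta/2,\qquad \langle c,z\rangle\le M^+,\qquad \hat F(z)\ge\tau .
$$
Initially, let $M^-=0$, let $z_v=\ln(\Gamma/\xi)$ for $v\in X$, and let $M^+=\langle c,z\rangle$. Then $\hat F(z)\ge\hat{\mathbb B}(X)-\xi\ge\tau$.

Solve the program at the midpoint of the two budgets. If the computed value reaches $\tau$, update $M^+$ and $z$. Otherwise, update $M^-$. Once $M^+-M^-\le\zeta c_{\min}/(2\Gamma)$, we have $\Phi(M^+)\le\tau+\zeta$, which gives (7). □

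**Lemma 5.** *Given $z\in\mathbb R_{\ge0}^X$, one can find in polynomial time a set $S\subseteq X$ with*
$$
\hat{\mathbb B}(S)\ge\hat F(z),\qquad c(S)\le\langle c,\pi(z)\rangle+\max_{v\in X}c(v).
$$

**Proof.** We adapt pipage rounding [16] to pendant nodes. For $y\in[0,1]^X$, define
$$
P(y)=\frac{\Gamma}{|\mathcal R|}\sum_{R\in\mathcal R}\Big(1-\prod_{v\in R}(1-y_v)\Big),
$$
$$
C(y)=\sum_{v\text{ not pendant}}c(v)y_v+\sum_{v\text{ pendant}}c(v)y_v\big(1-y_{\operatorname{anchor}(v)}\big).
$$
Start at $y_v=1-e^{-z_v}$, where $P(y)=\hat F(z)$ and $C(y)=\langle c,\pi(z)\rangle$.

If a fractional coordinate $v$ has $\partial_vC\le0$, raise it to one. Otherwise, take two fractional coordinates $u,v$, neither of which is the anchor of the other. The function $C$ is affine in these two coordinates, with positive coefficients. Consider the segment in the cube along which only they change and $C$ stays constant. One coordinate increases while the other decreases. Since $P$ is multilinear and $\partial_u\partial_vP\le0$, it is convex on this segment. Move to an endpoint where $P$ is no smaller.

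Each move reduces the number of fractional coordinates, does not decrease $P$, and does not increase $C$. Among any three nodes there are two of which neither is the anchor of the other. So when no move is possible, the fractional coordinates, if any, are a single node or an anchor with one pendant node.

Raise the single node or the anchor to one. This increases $C$ by at most the cost of that node. In the second case, the pendant node can then be raised for free. Finally, discard the pendant nodes whose anchors are selected. The resulting set has cost $C(y)$ and estimated benefit $P(y)$. □

We now state the guarantee of Algorithm 1.

**Theorem 1.** *On every admissible network, with probability at least $1-\delta$, Algorithm 1 returns sets that satisfy, for all $i$,*

*(a) $\mathbb B(S_i)\ge(1-\epsilon)T_i$;*

*(b) $c(S_i)\le\beta\,c(S_i^*)+\min\{c(S_i^*),c_{\max}\}$.*

*With $\omega=\sigma$, the cost ratio is at most $3+\rho+\sigma$. The running time is polynomial in the input size, $\beta$, $\Gamma/(\epsilon T_1)$, and $\ln(1/\delta)$.*

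**Proof.** The running time follows from Lemmas 4 and 5. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$
|\hat{\mathbb B}(S)-\mathbb B(S)|\le\eta\qquad\text{for all }S\subseteq V .
$$
Assume this event. By (3) and (4), it implies
$$
|\hat F(z)-F(z)|\le\eta,\qquad|\partial_v\hat F(z)-\partial_vF(z)|\le2\eta\qquad\text{for all }z\ge0,\ v\in V. \tag{8}
$$

**Proof of (a).** Every candidate $S$ for $T_i$ has $\hat{\mathbb B}(S)\ge T_i-3\xi$. Hence $\mathbb B(S)\ge T_i-4\xi\ge(1-\epsilon)T_i$.

**Proof of (b).** Let $O=S_i^*$ and $X=\{v:c(v)\le c(O)\}$. The algorithm considers this set $X$. It passes the test in Step 2, because $\hat{\mathbb B}(X)\ge\mathbb B(O)-\eta\ge T_i-2\xi$.

Let $z$ be the vector computed for $X$, and let $\tau=T_i-3\xi$. Take $a$ from Lemma 3 and put $g=a-\pi(z)$, so that $\|g\|_1\le A$. By (7) and (8),
$$
F(z)\le\tau+\zeta+\eta\le T_i-2\xi+\eta .
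$$
Lemma 3 and (8) now give
$$
\langle\nabla\hat F(z),g\rangle\ge2\xi-\eta-2\eta A\ge\xi .
$$

Since $\pi(z)\le z$, the vector $z+tg$ belongs to $\mathbb R_{\ge0}^X$ for $0\le t\le1$. On this interval, the second derivative of $t\mapsto\hat F(z+tg)$ is at least $-\Gamma A^2$. Taking $t=\xi/(\Gamma A^2)\le1$, we obtain
$$
\hat F(z+tg)\ge\tau+t\xi-\tfrac12t^2\Gamma A^2=\tau+2\zeta .
$$
By (7), the vector $z+tg$ must cost more than $z$. Thus $\langle c,g\rangle>0$, which means that
$$
\langle c,\pi(z)\rangle<\langle c,a\rangle\le\beta c(O).
$$
Rounding adds at most $\max_{v\in X}c(v)\le\min\{c(O),c_{\max}\}$. The returned set is no more expensive than this candidate. □

The next theorem answers the question raised in the Introduction.

**Theorem 2.** *Consider weighted cascade on an undirected network with degree costs, maximum degree $d_{\max}$, and arbitrary nonnegative benefits. In time polynomial in the input size, $\Gamma/(\epsilon T_1)$, and $\ln(1/\delta)$, one can find sets that, with probability at least $1-\delta$, satisfy*
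$$
\mathbb B(S_i)\ge(1-\epsilon)T_i,\qquad c(S_i)\le4c(S_i^*)+\min\{c(S_i^*),d_{\max}\}\le5c(S_i^*)\qquad\text{for all }i .
$$

**Proof.** In each component consisting of one edge, delete one of the two arcs and keep both costs. This cannot increase the benefit of any set. It also preserves the optimal costs, because the tail of the remaining arc activates the whole component at cost one. The resulting network is admissible.

For $d\ge2$, we have $-d\ln(1-1/d)\le\ln4$. Hence $h(u,v)d(v)\le\ln4$ for every arc. Summing over incoming arcs gives $\sigma\le\ln4$, and summing over outgoing arcs gives $\rho\le\ln4$.

The value $\omega=0.61$ satisfies (2), since $0.61>\ln4-1$ and $0.61e^{1.61}>3$. Therefore $\beta\le2.61+\ln4<4$, and Theorem 1 applies. □

**Corollary 1.** *In the setting of Theorem 2, each of the following can be achieved with probability at least $1-\delta$.*

*(a) If all benefits are at least one, then $\mathbb B(S_i)\ge T_i$ and $c(S_i)\le4c(S_i^*)+2d_{\max}$ for all $i$, in time polynomial in the input size, $\Gamma$, and $\ln(1/\delta)$.*

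*(b) Nested $(1-\epsilon,20)$-solutions $S_1\subseteq\dots\subseteq S_k$, within the time bound of Theorem 2.*

**Proof.** (a) Thresholds below one can be raised to one without changing their feasible sets. Use the admissible network from the preceding proof, with $\epsilon=1/(4\Gamma)$. Then $\mathbb B(S_i)\ge T_i-1/4$. If $S_i$ contains all non-pendant nodes, its benefit is $\Gamma$. Otherwise, add a missing non-pendant node. That node was inactive with probability at least $1/4$, so the benefit increases by at least $1/4$.

(b) We use the standard doubling argument [18]. Replace each $S_i$ by the cheapest of $S_i,\dots,S_k$, so that the costs are nondecreasing. For each integer $j$, let $U_j$ be the last set of cost at most $2^j$, or the empty set if there is none. If $2^{j-1}<c(S_i)\le2^j$, return $\bigcup_{l\le j}U_l$ for $T_i$. These unions are nested. Each contains a set computed for a threshold at least $T_i$, and it costs at most $2^{j+1}<4c(S_i)$. □

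## 4. Hardness Results and Discussion

### 4.1. Necessity of the Assumptions

We use the following result of Chlebík and Chlebíková [19]. There is a constant $C_0$ such that, for all sufficiently large $B$, Minimum Dominating Set in graphs of maximum degree at most $B$ is NP-hard to approximate within $\ln B-C_0\ln\ln B$.

**Theorem 3.** *There is a constant $C_1$ with the following property. For every sufficiently large integer $\Delta$ and $\epsilon=1/\Delta$, it is NP-hard to find a $(1-\epsilon,\ \ln\Delta-C_1\ln\ln\Delta)$-solution for a single threshold $T$ in each of these classes:*

*(a) weighted cascade on undirected networks with unit costs;*

*(b) weighted cascade on directed networks with degree costs;*

*(c) IC networks with unit costs, probabilities below one, and $\rho,\sigma\le4\ln\Delta$.*

*This holds with benefits in $\{0,1\}$ and with $\Gamma/T$ bounded by a function of $\Delta$.*

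**Proof.** Let $G_0$ have $n_0$ vertices, no isolated vertices, and maximum degree at most $\Delta-1$. Write $N[x]$ and $N[W]$ for closed neighborhoods. The domination number $\gamma$ is at least $n_0/\Delta=\epsilon n_0$.

In each case, we build a network with equal node costs and a *selector* $s_x$ for each vertex $x$. The network will have two properties:

1. The selectors of any dominating set have benefit at least $T$.
2. From a set $S$ with $|S|\le n_0$ and $\mathbb B(S)\ge(1-\epsilon)T$, one can compute $W$ with $|W|\le|S|$ and $|N[W]|\ge(1-4\epsilon)n_0$.

Adding the undominated vertices to $W$ gives a dominating set of size at most $|S|+4\gamma$. If $|S|>n_0$, the whole vertex set satisfies this bound. Thus cost ratio $\alpha$ yields ratio $\alpha+4$ for Dominating Set, which proves the theorem.

**Proof of (a).** A *gadget* for $x$ is a complete $D$-ary tree of depth $t$, with every bottom node joined to all selectors $s_y$, $y\in N[x]$. Gadget roots have benefit one, and all other nodes have benefit zero.

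Suppose that at least one of these selectors is seeded. Then the bottom nodes independently have a live arc from a seeded selector, with a common probability $q\ge1/(\Delta+1)$. The probability of a live upward path to the root is obtained from $q$ by applying $t$ maps of the form
$$
q\mapsto1-(1-q/D')^{D},\qquad D'\in\{D,D+1\},
$$
where $D'$ is the degree at the level concerned. These maps are increasing, and they converge uniformly to $\psi(q)=1-e^{-q}$ as $D\to\infty$.

The iterates $\psi^t(1)$ decrease to zero. Choose $s$ with $\psi^s(1)\le1/(\Delta+1)$. Since $(\psi^s)'(0)=1$,
$$
\frac{\psi^t(1/(\Delta+1))}{\psi^t(1)}\ge\frac{\psi^s(\psi^t(1))}{\psi^t(1)}\longrightarrow1\qquad(t\to\infty).
$$
We can therefore fix $t$, then $D$, and a rational $\phi>0$, all depending only on $\Delta$, so that the upward-path probability lies in $[(1-\epsilon)\phi,\phi]$ for every $q\in[1/(\Delta+1),1]$.

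Use $L=\lceil1/(\epsilon\phi)\rceil$ gadgets for each vertex, and set $T=(1-\epsilon)\phi Ln_0$. Let $m_0$ be the number of edges between selectors and bottom nodes. Attach $\ell=\lceil(m_0+n_0)/(\epsilon\phi)\rceil$ new leaves to every selector. These leaves do not change the probabilities of upward paths, so Property 1 holds.

For Property 2, let $W=\{x:s_x\in S\}$. An unseeded selector can be activated only through an arc from a bottom node or from a seeded leaf. There are at most $m_0+n_0$ such arcs, each of probability at most $1/\ell$. Hence some unseeded selector becomes active with probability at most $\epsilon\phi$.

Outside this event, the root of a gadget containing no seed is active only if it has a live upward path from a seeded selector. At most $n_0\le\epsilon\phi Ln_0$ gadgets contain a seed. Therefore
$$
\mathbb B(S)\le\phi L\big(|N[W]|+2\epsilon n_0\big).
$$
Since $\mathbb B(S)\ge(1-2\epsilon)\phi Ln_0$, Property 2 follows.

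**Proof of (b).** Omit the added leaves. Direct all edges from selectors to bottom nodes and from there toward the roots. Now $D'=D$ at every level, and we choose $t,D,\phi,L,T$ as before.

Let $K$ be the largest out-degree. Add a complete directed graph on $K+1$ dummy nodes of benefit zero. Then add arcs from the other nodes to the dummy nodes until every out-degree equals $K$. All degree costs are now equal, and the probabilities inside the gadgets are unchanged. Unseeded selectors never become active, so the argument for (a) applies.

**Proof of (c).** For each $x$, build a binary out-tree rooted at $s_x$ and a binary in-tree rooted at a node $r_x$. Each tree has $|N[x]|$ leaves and depth at most $\lceil\log_2\Delta\rceil$. For each $y\in N[x]$, identify one leaf of the out-tree of $x$ with one leaf of the in-tree of $y$, using every leaf once. The nodes $r_x$ have benefit one, and all others have benefit zero.

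Give every arc probability $1-\epsilon^2$. In-degrees and out-degrees are at most two, so $\rho,\sigma\le4\ln\Delta$. For $y\in N[x]$, the path from $s_x$ to $r_y$ has at most $\Delta$ arcs, and it is live with probability at least $1-\epsilon$. Thus Property 1 holds with $T=(1-\epsilon)n_0$.

The roots $r_y$ reachable from any one node all have their indices in a single closed neighborhood. Choosing one such neighborhood for each seed gives $W$ with $|N[W]|\ge\mathbb B(S)\ge(1-2\epsilon)n_0$. □

### 4.2. Hardness with Degree Costs on Undirected Networks

The next statement is a threshold counterpart of the APX-hardness results in [8]. We include a short direct proof.

**Theorem 4.** *There is a constant $\epsilon_0>0$ such that finding a $(1-\epsilon_0,1+\epsilon_0)$-solution is NP-hard for weighted cascade on undirected cubic networks with degree costs and unit benefits.*

**Proof.** Minimum Vertex Cover in cubic graphs is NP-hard to approximate within some constant greater than one [20]. Take such a graph as the network. Let $\nu\ge n/2$ be its vertex cover number; the reduction tries all possible values. Put $T=n-\frac8{27}(n-\nu)$. A minimum vertex cover has benefit exactly $T$.

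For a seed set $S$, let $U$ be the set of unseeded nodes that have an unseeded neighbor. Every unseeded node has no live incoming arc with probability $8/27$. A node of $U$ is also inactive if its only live incoming arc comes from a fixed unseeded neighbor that has no live incoming arc. This disjoint event has probability $\frac4{27}\cdot\frac8{27}$. Hence
$$
n-\mathbb B(S)\ge\frac8{27}(n-|S|)+\frac{32}{729}|U|.
$$
If $\mathbb B(S)\ge(1-\epsilon_0)T$ and $|S|\le(1+\epsilon_0)\nu$, it follows that
$$
|U|\le\frac{27}4\epsilon_0\nu+\frac{729}{32}\epsilon_0n\le53\epsilon_0\nu .
$$
So $S\cup U$ is a vertex cover of size at most $(1+54\epsilon_0)\nu$. Choosing $\epsilon_0$ small enough completes the proof. □

### 4.3. Discussions

Theorem 3(a,b) shows that the greedy ratio $1+\ln(1/\epsilon)$ is asymptotically optimal in both settings adjacent to ours. The constant ratio comes from combining undirected edges with degree costs, which bounds $\rho$ however uneven the degrees are. Theorem 3(c) shows that the ratio in Theorem 1 cannot be replaced by $o(\rho+\sigma)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

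Theorem 1 also covers nearly balanced directed networks. Suppose that $|N_{in}(v)|\ge2$ and $1\le|N_{out}(v)|\le\kappa|N_{in}(v)|$ for every $v$. Under weighted cascade with degree costs, we then have $\sigma\le\ln4$ and $\rho\le\kappa\ln4$. The cost ratio is at most $3.61+\kappa\ln4$.

Our results concern approximation quality. The sample bound of PRMS is larger than that of ESSM, and we have not evaluated PRMS experimentally.

## 5. Conclusions and Future Work

Under weighted cascade with degree costs, MBT on undirected networks admits a bicriteria cost ratio of 5 for every permitted shortfall. The running time is polynomial in the input size and $\Gamma/(\epsilon T_1)$. Dropping either undirectedness or degree pricing restores the logarithmic hardness.

The best constant remains open, since Theorem 4 excludes only ratios close to one. It is also open whether a greedy algorithm such as ESSM has a constant ratio in this setting, and whether a constant ratio can be achieved in nearly linear time.
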